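# Bi-Clustering without Clusters: Convex Recovery of Boolean Matrices of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the label model of Lim, Chen and Xu, in which each entry of a hidden Boolean matrix emits a random label. The label distribution may change from entry to entry, subject only to a margin $\delta$. We drop the assumption that the matrix has clusters, and ask only that its rows have covering dimension $d$. This holds for every matrix of VC dimension at most $d$.

For $n\times n$ matrices, fixed $d\ge2$ and $\delta\le1/4$, we show that the minimax fraction of wrong entries is $\min\{1,n^{-1/d}/\delta\}$, up to logarithmic factors. For any fixed $\gamma>0$, a semidefinite program of polynomial size attains this rate within a factor $n^\gamma$, even against a monotone adversary. It does so at every margin when $d\ge4$, and at constant margin when $d\ge2$. We also give evidence that the number four cannot be lowered. For each $2\le d<4$ there are margins at which attaining the rate against a monotone adversary would solve a testing problem that low-degree polynomials cannot solve.

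## 1. Introduction

Biclustering explains the interactions between a set of objects and a set of features by a hidden Boolean matrix $Y^*$. Lim, Chen & Xu (2015) proposed a convex framework for this task with two unusual properties. First, every pair may have its own label distribution, so the expected data matrix is structured only through its *signs*. Second, only the objects need to form clusters, and the features may all differ.

It is natural to ask whether clusters are needed on either side. Many relations, such as geometric proximity or the signs of a low-rank matrix, need not have any repeated rows or columns. They do have bounded VC dimension. This is the weakest useful assumption that is preserved by permutations and by taking submatrices, because such a class of unbounded VC dimension contains every Boolean matrix.

We determine how accurately such matrices can be recovered. We work with the larger class of matrices whose rows can be covered by $O(r^{-d})$ Hamming balls of relative radius $r$, for every $r$. For $n\times n$ matrices and fixed $d\ge2$, the results are as follows.

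- **The rate.** For $\delta\le1/4$ the minimax error is $\min\{1,n^{-1/d}/\delta\}$, up to logarithms (Theorem 3).
- **An efficient algorithm.** A convex program solvable in time $n^{O(1/\gamma)}$ attains this rate within a factor $n^\gamma$. For $d\ge4$, one program works for all $d$ and $\delta$ without knowing either. For $2\le d<4$, a simpler program works when $\delta\ge n^{-\gamma^2/8}$ (Theorems 1 and 2).
- **The nuclear norm is not enough.** At constant margin, the nuclear norm program with any preset penalty has worst-case error of order at least $n^{-1/(d+1)}$ (Theorem 4).
- **A barrier below dimension four.** For each $2\le d<4$, with a monotone adversary, there is a low-degree barrier at a range of polynomially small margins (Theorem 5).

The algorithm writes the matrix as a sum of sparse corrections, each shared by a group of $K$ rows, with $K$ ranging over all scales. It controls the noise at scale $K$ through a moment of even order close to $\log n/\log K$. Dimension four is where an even order of the right size becomes available at every scale.

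Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the programs and the results, and Section 5 covers computation. All proofs are in the supplementary material. We report no experiments.

## 2. Related Work

The closest work is Lim et al. (2015), who prove exact recovery by a nuclear norm program when the matrix has large clusters and a full-rank or random block pattern. Xu et al. (2014) treat clusters on both sides, and Gao et al. (2016) give minimax rates for block-constant means. Goldman & Warmuth (1995) study online prediction of relations with few approximate row types.

Singular value thresholding (Chatterjee, 2015) and neighborhood smoothing (Zhang et al., 2017) need no clusters, but they need the mean matrix itself to be structured. One-bit matrix completion (Davenport et al., 2014; Cai & Zhou, 2013) assumes a known link function and a latent matrix of small norm. Graf et al. (2024) estimate level sets optimally and efficiently when the mean is a permuted bi-isotonic matrix.

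Spanning paths with few crossings (Chazelle & Welzl, 1989; see Alon et al., 2016) show that there are $\exp(\tilde O(n^{2-1/d}))$ matrices of VC dimension $d$. Standard bounds (Massart & Nédélec, 2006) then give error $\tilde O(n^{-1/d}/\delta^2)$ by exhaustive search. We know of no earlier polynomial-time method that approaches the exponent $1/d$ in this noise model.

We borrow several ideas. Bounding the noise on a convex relaxation follows Chandrasekaran & Jordan (2013) and Barak & Moitra (2016). Buhai et al. (2023) used high moments to certify that random graphs have no unbalanced bicliques, and our Lemma 2 is a localized certificate of that kind. The sum over scales is a form of chaining. The mixture identity behind Theorem 3 is standard in robust statistics (Chen et al., 2018). Theorem 5 uses the low-degree method (Hopkins, 2018; Kunisky et al., 2019) with moment matching (Diakonikolas et al., 2017; Buhai et al., 2023). Even et al. (2025) prove low-degree bounds for Gaussian biclustering.

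## 3. Problem Setup

Let $Y^*\in\{0,1\}^{n_1\times n_2}$ with $n_1\le n_2=n$, and put $N=n_1n_2$. Throughout, $n$ is large. The labels $\Lambda_{ij}$ are independent. The law of $\Lambda_{ij}$ is an arbitrary member of a set $\mathcal M$ if $Y^*_{ij}=1$, and of a set $\mathcal N$ otherwise. We are given a weight function $w$ with values in $[-1,1]$ and *margin* $\delta>0$:
$$\mathbb E_\mu w\ge\delta\ \ (\mu\in\mathcal M),\qquad \mathbb E_\nu w\le-\delta\ \ (\nu\in\mathcal N).$$
For example, if each entry is seen with probability at least $p$ and then flipped with probability at most $\sigma<1/2$, we can take $\delta=p(1-2\sigma)$.

Let $W^0_{ij}=w(\Lambda_{ij})$. A *monotone adversary* (Feige & Kilian, 2001) may inspect $W^0$, raise entries where $Y^*=1$, and lower entries where $Y^*=0$, staying within $[-1,1]$. We observe the result $W$. Unless stated otherwise, our upper bounds allow such an adversary.

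The error of $\hat Y\in[0,1]^{n_1\times n_2}$ is $\operatorname{err}(\hat Y)=\|\hat Y-Y^*\|_1/N$, where $\|\cdot\|_1$ is the entrywise norm. Rounding to $\{0,1\}$ at most doubles it. We write $J$ for the all-ones matrix.

**Dimension.** For $A\ge2$, let $\mathcal Y(d,A)$ consist of the Boolean matrices whose rows can be covered by at most $(A/r)^d$ Hamming balls of radius $rn_2$, for every $r\in(0,1]$.

Haussler (1995) proved that in a family of VC dimension $d$, any subfamily with pairwise relative distances at least $r$ has size at most $e(d+1)(2e/r)^d$. Hence every matrix whose rows have VC dimension at most $d$ lies in $\mathcal Y(d,30)$. This includes the sign pattern of every real matrix of rank $d$.

**Dispersion.** Let $\mathcal P_K$ be the set of doubly stochastic $n_1\times n_1$ matrices with entries at most $1/K$. Define
$$\Delta(K)=\min_{P\in\mathcal P_K}\frac{\|Y^*-PY^*\|_1}{N}\quad(K\le n_1),\qquad \Delta(K)=1\quad(K>n_1).$$
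If the rows form clusters of size at least $K$, then $\Delta(K)=0$.

## 4. Algorithm and Main Results

We first relax the set of matrices whose rows form clusters of size $K$. Fix an even $t\ge2$ and variables $v_1,\dots,v_{n_1}$. Think of $v$ as the uniform distribution on one cluster. Call a linear functional $L$ on polynomials of degree at most $t+1$ *admissible* if
$$L[v_ip^2]\ge0\ \ (\text{all } i,\ \deg p\le t/2),\qquad L\Big[p\sum_iv_i\Big]=L[p]\ \ (\deg p\le t).$$
Let $\mathcal C_{K,t}$ be the set of matrices $X_{ij}=n_1L_j[v_i]$, where the functionals $L,L_1,\dots,L_{n_2}$ satisfy:

- **(R1)** $L_j$ and $L-L_j$ are admissible for every $j$;
- **(R2)** $L[v_i]=1/n_1$ for every $i$;
- **(R3)** $0\le L[v_im]\le L[m]/K$ for every $i$ and every monomial $m$ of degree at most $t$.

This is a convex subset of $[0,1]^{n_1\times n_2}$.

Fix $\gamma\in(0,1)$ with $2n^\gamma\le n_1$, and fix $\alpha\in[1/4,1/2)$. Let $\mathcal K$ be the set of powers of two in $[n^\gamma,n_1]$, with least element $K_0$. For $K\in\mathcal K$, let $t_K$ be the even integer with
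$$K^{t_K-1}\le n<K^{t_K+1}.$$
Then $2\le t_K\le1+1/\gamma$. Our main program is
$$\begin{aligned}\max\quad&\langle W,Y\rangle-2\|R\|_1-\sum_{K\in\mathcal K}K^{-\alpha}\big(\|X_K^+\|_1+\|X_K^-\|_1\big)\\ \text{s.t.}\quad&Y=R+\sum_{K\in\mathcal K}(X_K^+-X_K^-),\quad X_K^\pm\in\mathcal C_{K,t_K},\quad 0\le Y_{ij}\le1.\end{aligned}\tag{1}$$
We also use a program with a single scale $K\le n_1$:
$$\max\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\in\mathcal C_{K,t}.\tag{2}$$

The first theorem makes no assumption on $Y^*$.

**Theorem 1.** *With probability at least $1-n^{-2}$, every solution $\hat Y$ of (1) satisfies*
$$\delta\operatorname{err}(\hat Y)\le4\Delta(K_0)+2\sum_{K\in\mathcal K}K^{-\alpha}\Delta(2K)+C_\gamma\,n^{\alpha-1/2}\log^{3/2}n.$$
*With the same probability, every solution $\hat Y$ of (2) satisfies*
$$\delta\operatorname{err}(\hat Y)\le2\Delta(K)+C_t\,\delta^{1-t}\Big(K^{-t/2}+\sqrt{\log n/n}\Big).$$

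**Theorem 2.** *Let $Y^*\in\mathcal Y(d,A)$. In each case below, with probability at least $1-n^{-2}$,*
$$\operatorname{err}(\hat Y)\le\frac{C_{d,A,\gamma}}{\delta}\Big(\frac{n^\gamma}{n_1}\Big)^{1/d}.$$

*(a) $d\ge4$, $\delta$ is arbitrary, and $\hat Y$ solves (1) with $\alpha=1/4$.*

*(b) $d\ge2$, $\delta\ge n^{-\gamma^2/8}$, and $\hat Y$ solves (2), where $K=\lceil n^\gamma\rceil$ and $t$ is the least even integer with $t\ge1/\gamma$.*

*(c) $2<d<4$, $n_2\ge n_1^{2/(d-2)}$, $\delta$ is arbitrary, and $\hat Y$ solves (1) with $\alpha=1/d$.*

Part (c) shows that enough extra features remove the restriction on the margin when $2<d<4$. In the rest of this section, $n_1=n_2=n$ and $d\ge2$ is fixed.

### 4.1. Optimal Rate and Weights

Let $\mu,\nu$ be distributions on a countable label set, at total variation distance $\tau\in(0,1/2]$. They may depend on $n$. Define
$$\mu^+=(\mu-\nu)_+/\tau,\qquad\nu^+=(\nu-\mu)_+/\tau.$$
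These two distributions have disjoint supports, and we view them as noise-free versions of $\mu$ and $\nu$.

**Theorem 3.** *(a) There is an estimator, not necessarily efficient, such that for every $Y^*\in\mathcal Y(d,A)$, with probability at least $1-n^{-2}$,*
$$\operatorname{err}(\hat Y)\le C_{d,A}\,n^{-1/d}\log^{3/2}n/\delta.$$

*(b) Let $\mathcal M=\{\mu,\mu^+\}$ and $\mathcal N=\{\nu,\nu^+\}$, with no adversary. For every estimator there is an instance with $Y^*\in\mathcal Y(d,2)$ on which, with probability at least $1/3$,*
$$\operatorname{err}(\hat Y)\ge\tfrac1{20}\min\{1,n^{-1/d}/\tau\}.$$

*(c) Let $d$ be an integer and fix $0<\gamma<1/4$. Then (b) holds with $n^{-(1+2\gamma)/d}$ in place of $n^{-1/d}$, for a matrix whose rows show at most $C_{d,\gamma}m^d$ patterns on any $m$ columns.*

In the setting of (b), let $S=\{l:\mu(l)>\nu(l)\}$. The two-valued weight
$$w=\mathbf 1_S-\tfrac12(\mu(S)+\nu(S))$$
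has margin $\tau/2$, so it gives the optimal rate up to logarithms. The rate is thus governed by total variation, whereas the guarantees for clustered matrices in Lim et al. (2015) involve Kullback–Leibler divergence.

Part (c) shows that the exponent remains optimal for matrices with shatter function $O(m^d)$. We do not claim that it is optimal for smaller classes, such as VC dimension exactly $d$ or sign-rank $d$.

### 4.2. Monotonicity

Our programs tolerate cleaner labels, but cleaner labels can make the problem polynomially harder. Suppose that $\mathcal M=\{\mu\}$ and $\mathcal N=\{\nu\}$, with no adversary. Then a truncated singular value decomposition has vanishing error as soon as $\tau\gg n^{-1/2}$ (Appendix C). Once some entries may use $\mu^+$ or $\nu^+$, Theorem 3 requires $\tau\gg n^{-1/d}$. For comparison, the effect found by Moitra et al. (2016) in community detection changes the threshold by a constant factor.

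### 4.3. The Nuclear Norm Program

With entries in $[0,1]$, the program of Lim et al. (2015) is
$$\max\ \langle W,Y\rangle-\lambda\|Y\|_*\quad\text{s.t.}\quad0\le Y_{ij}\le1.\tag{3}$$

**Theorem 4.** *Let the labels be $\pm1$, each wrong with probability at most $1/4$, and let $w(l)=l$. For every deterministic $\lambda\ge0$ there is an instance with $Y^*\in\mathcal Y(d,2)$ on which, with probability $1-o(1)$, every solution of (3) has error at least $c_dn^{-1/(d+1)}$, both before and after rounding.*

For small $\gamma$, Theorem 2(b) improves on this by a polynomial factor, for every $d\ge2$.

### 4.4. Dimensions below Four

**Theorem 5.** *Let $2\le d<4$, and fix $\theta$ with*
$$\frac18-\frac1{6d}<\theta<\frac1{3d}.$$
*Let $n$ be a perfect cube, $\delta=n^{-\theta}$ and $q=n^{-2/(3d)}$. There are two distributions $\mathbb P,\mathbb Q$ over instances with $\pm1$ labels, margin $\delta$ and a monotone adversary, such that:*

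1. *Under $\mathbb Q$, $Y^*=0$. Under $\mathbb P$, with probability $1-o(1)$, $Y^*\in\mathcal Y(d,2)$ and $\|Y^*\|_1=(1+o(1))qn^2$.*
2. *For some $c>0$, uniformly over polynomials $f(W)$ of degree at most $n^c$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

An estimator with error at most $q/3$ distinguishes $\mathbb P$ from $\mathbb Q$ through $\|\hat Y\|_1$. The minimax error $\tilde O(n^{\theta-1/d})$ is polynomially smaller than $q$. The interval for $\theta$ is nonempty exactly when $d<4$, which is where Theorem 2(a) stops.

Like other low-degree bounds, Theorem 5 is evidence of hardness and does not rule out all polynomial-time algorithms. The best efficient rate for $d<4$ at small margins remains open.

## 5. Implementation

Represent each functional by its values on monomials. Admissibility then consists of linear equations and $n_1$ semidefinite constraints of size $n_1^{O(t)}$. So (1) is a semidefinite program of size $n^{O(1/\gamma)}$, as is (2) with the parameters of Theorem 2(b). All moment variables lie in $[-1,1]$, by (R3) and Cauchy–Schwarz.

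The proofs combine the constraints with coefficients of size $n^{O(1/\gamma)}$. It therefore suffices to solve the programs to accuracy $n^{-C/\gamma}$, which the ellipsoid method does in time $n^{O(1/\gamma)}$. The exponent is large, and we do not claim that the method is practical.

# Supplementary Material

Let $Z=W^0-\mathbb EW^0$. Its entries are independent and centered, and each lies in an interval of length two. For every $Y\in[0,1]^{n_1\times n_2}$, monotonicity and the margin give
$$\langle W,Y^*-Y\rangle\ge\langle W^0,Y^*-Y\rangle\ge\delta\|Y-Y^*\|_1-\langle Z,Y-Y^*\rangle.\tag{4}$$

## A. Proof of Theorem 1

**Lemma 1.** *If $P\in\mathcal P_K$ and $Y\in[0,1]^{n_1\times n_2}$, then $PY\in\mathcal C_{K,t}$ and $\|PY\|_1=\|Y\|_1$.*

*Proof.* Take
$$L[f]=\frac1{n_1}\sum_kf(Pe_k),\qquad L_j[f]=\frac1{n_1}\sum_kY_{kj}f(Pe_k).$$
Each column $Pe_k$ is a probability vector with entries at most $1/K$. This gives (R1), (R3) and the norm identity. The row sums of $P$ give (R2). Finally, $n_1L_j[v_i]=(PY)_{ij}$. ∎

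**Lemma 2.** *Fix a Boolean matrix $Y^\circ$. With probability at least $1-n^{-3}$, for all $X\in\mathcal C_{K,t}$ and $\beta\in(0,1]$,*
$$|\langle Z,X-Y^\circ\rangle|\le\beta\|X-Y^\circ\|_1+C_tN\beta^{1-t}\Big(K^{-t/2}+\sqrt{\log n/n}\Big).$$

*Proof.* Put $\bar L_j=L-L_j$ and
$$u_j=\sum_iZ_{ij}v_i,\qquad s_j=\sum_iY^\circ_{ij}v_i,\qquad\bar s_j=\sum_i(1-Y^\circ_{ij})v_i.$$
By (R2), $1-X_{ij}=n_1\bar L_j[v_i]$. Hence
$$\|X-Y^\circ\|_1=n_1\sum_j\big(L_j[\bar s_j]+\bar L_j[s_j]\big).\tag{5}$$
Since $s_j+\bar s_j=\sum_iv_i$, we have $L_j[u_j]=L_j[\bar s_ju_j]-\bar L_j[s_ju_j]+L[s_ju_j]$. Using $1/n_1=\sum_kL[v_iv_k]$, we obtain
$$\frac{\langle Z,X-Y^\circ\rangle}{n_1}=\sum_j\big(L_j[\bar s_ju_j]-\bar L_j[s_ju_j]\big)+\sum_{i,k}L[v_iv_k]\sum_jZ_{ij}(Y^\circ_{kj}-Y^\circ_{ij}).\tag{6}$$
The numbers $L[v_iv_k]$ are nonnegative and sum to one. By Hoeffding's inequality and a union bound over $(i,k)$, the last term is at most $C\sqrt{n\log n}$ in absolute value, with probability at least $1-n^{-4}$.

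The univariate polynomials $\beta+\beta^{1-t}x^t\pm x$ are nonnegative. They are therefore sums of squares of polynomials of degree at most $t/2$. Both $s_j$ and $\bar s_j$ are sums of variables, so admissibility gives
$$|L_j[\bar s_ju_j]|\le\beta L_j[\bar s_j]+\beta^{1-t}L_j[\bar s_ju_j^t]\le\beta L_j[\bar s_j]+\beta^{1-t}L_j[u_j^t].$$
The same holds for $\bar L_j$ and $s_j$. By (5), the first sum in (6) has absolute value at most
$$\frac\beta{n_1}\|X-Y^\circ\|_1+\beta^{1-t}L\Big[\sum_ju_j^t\Big].$$

It remains to bound the last moment. For $I=(i_1,\dots,i_t)$, let $\pi(I)=L[v_{i_1}\cdots v_{i_t}]$. This is a probability distribution on tuples, and
$$L\Big[\sum_ju_j^t\Big]=\sum_I\pi(I)T_I,\qquad T_I=\sum_jZ_{i_1j}\cdots Z_{i_tj}.$$
Each $T_I$ is a sum of $n$ independent terms bounded by $2^t$. With probability at least $1-n^{-4}$, all tuples satisfy $|T_I-\mathbb ET_I|\le C_t\sqrt{n\log n}$.

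We have $|\mathbb ET_I|\le2^tn$, and $\mathbb ET_I=0$ unless every index in $I$ is repeated. In that case $I$ has $b\le t/2$ distinct indices. Fix the pattern of equalities among its positions. Applying (R3) $t-b$ times shows that the tuples with this pattern have total mass at most
$$K^{-(t-b)}\sum_{k_1,\dots,k_b}L[v_{k_1}\cdots v_{k_b}]\le K^{-t/2}.$$
There are at most $t^t$ patterns. Thus $L[\sum_ju_j^t]\le C_t(nK^{-t/2}+\sqrt{n\log n})$. Substituting in (6) proves the lemma. ∎

**Program (2).** Let $P$ attain $\Delta(K)$. By Lemma 1, $PY^*$ is feasible. Since $|W_{ij}|\le1$, optimality gives $\langle W,Y^*-\hat Y\rangle\le N\Delta(K)$. Combine this with (4), and apply Lemma 2 with $Y^\circ=Y^*$ and $\beta=\delta/2$. The stated bound follows.

**Program (1).** Let $\Omega(Y)$ be the least penalty in (1) over all decompositions of $Y$. At each scale, apply Lemma 2 with $Y^\circ=0$, $t=t_K$ and $\beta=K^{-\alpha}$. The choice of $t_K$ gives
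$$\beta^{1-t}=K^{\alpha(t-1)}\le n^\alpha,\qquad\beta^{1-t}K^{-t/2}\le K^{(t+1)(\alpha-1/2)}\le n^{\alpha-1/2}.$$
The first inequality in the second chain is equivalent to $\alpha\ge1/4$. Also $|\langle Z,R\rangle|\le2\|R\|_1$. Summing over the $O(\log n)$ scales, with probability at least $1-n^{-2}$,
$$|\langle Z,Y\rangle|\le\Omega(Y)+N\xi\quad\text{for all }Y,\qquad\xi=C_\gamma n^{\alpha-1/2}\log^{3/2}n.$$
Optimality gives $\langle W,Y^*-\hat Y\rangle\le\Omega(Y^*)-\Omega(\hat Y)$. By (4),
$$\delta\|\hat Y-Y^*\|_1\le2\Omega(Y^*)+2N\xi.\tag{7}$$

To bound $\Omega(Y^*)$, let $P_K$ attain $\Delta(K)$ for $K\in\mathcal K$, and put $P_K=0$ for $K>n_1$. For $K\in\mathcal K$, the product $Q_K=P_{K_0}P_{2K_0}\cdots P_K$ lies in $\mathcal P_K$. Telescoping gives
$$Y^*=(Y^*-P_{K_0}Y^*)+\sum_{K\in\mathcal K}Q_KF_K,\qquad F_K=Y^*-P_{2K}Y^*.$$
The positive and negative parts $F_K^\pm$ have entries in $[0,1]$. By Lemma 1, the matrices $X_K^\pm=Q_KF_K^\pm$ are feasible, and their norms sum to $\|F_K\|_1\le N\Delta(2K)$. Hence
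$$\Omega(Y^*)/N\le2\Delta(K_0)+\sum_{K\in\mathcal K}K^{-\alpha}\Delta(2K).$$
Together with (7), this proves Theorem 1. ∎

## B. Proof of Theorem 2

**Lemma 3.** *If $Y^*\in\mathcal Y(d,A)$ with $d\ge2$, then $\Delta(K)\le C_{d,A}(K/n_1)^{1/d}$ for every integer $K\ge1$.*

*Proof.* Put $r_s=2^sA(K/n_1)^{1/d}$. We may assume $r_0\le1$, since $\Delta\le1$.

For $s=0,1,\dots$, as long as $r_s\le1$, partition the remaining rows according to a cover of relative radius $r_s$. From each part, remove groups of exactly $K$ rows until fewer than $K$ are left. After stage $s$, at most $K(A/r_s)^d=n_12^{-sd}$ rows remain. At the end, at most $K(2A)^d$ rows remain. Merge them with one group, or make them a single group if no group was formed.

Let $P$ average within groups, so that $P\in\mathcal P_K$. Outside the last group, a row removed at stage $s$ is within $\ell_1$ distance $2r_sn_2$ of its group average. Therefore
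$$\Delta(K)\le\sum_{s\ge0}2r_s2^{-(s-1)d}+\big(1+(2A)^d\big)\frac K{n_1}\le C_{d,A}(K/n_1)^{1/d}.\qquad∎$$

In cases (a) and (c) we have $\alpha\ge1/d$ and $n^{\alpha-1/2}\le n_1^{-1/d}$. By Lemma 3, the last two terms of the first bound in Theorem 1 are $O(n_1^{-1/d}\log^{3/2}n)$. The first term is $O((n^\gamma/n_1)^{1/d})$, and this bound absorbs the logarithms.

In case (b) we have $K^{-t/2}\le n^{-1/2}$. Also $t-1\le2/\gamma$, so $\delta^{1-t}\le n^{\gamma/4}$. The last term of the second bound in Theorem 1 is then $O(n^{-(1-\gamma)/2})$, which is $O((n^\gamma/n_1)^{1/d})$. Lemma 3 bounds the other term. ∎

## C. Proof of Theorem 3

**Part (a).** Modify (1) in three ways. Use all powers of two in $[1,n]$. Replace $\mathcal C_{K,t}$ by the convex hull of $\{PY:P\in\mathcal P_K,\ Y\in[0,1]^{n\times n}\}$. Replace $K^{-\alpha}$ by $\beta_K=\sqrt{2\log n/K}$.

Write $u_j(v)=\sum_iZ_{ij}v_i$. For $X=PY$ we have $\langle Z,X\rangle=\sum_{k,j}Y_{kj}u_j(Pe_k)$, so
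$$|\langle Z,X\rangle|\le\beta_K\|X\|_1+n\max_v\sum_j\big(|u_j(v)|-\beta_K\big)_+.$$
Here $v$ ranges over probability vectors with entries at most $1/K$. The inequality passes to the convex hull, because $\|X\|_1$ is linear on nonnegative matrices.

By convexity, the maximum is attained at the uniform distribution on some $K$ rows. For such a $v$, Hoeffding's lemma gives
$$\mathbb E\exp\big(K\beta_K(|u_j(v)|-\beta_K)_+\big)\le1+2e^{-K\beta_K^2/2}=1+2/n.$$
Use independence over $j$ and a union bound over at most $n^K$ choices of $v$. The maximum exceeds $(K+3)\log n/(K\beta_K)\le3\sqrt{K\log n}$ with probability at most $e^2n^{-3}$.

The argument for (7) now applies with $\xi=C\sqrt{\log n/n}$. Since $\Delta(1)=0$, Lemma 3 gives
$$\delta\operatorname{err}(\hat Y)\le2\sum_K\beta_K\Delta(2K)+2\xi\le C_{d,A}\,n^{-1/d}\log^{3/2}n.$$

**Parts (b) and (c).** Take $\gamma=0$ for part (b). Put $\kappa=n^{-\gamma}$ and $a=\tau/(1+\tau)\le1/3$. Since $\mu+\tau\nu^+=\nu+\tau\mu^+$,
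$$(1-a)\mu+a\nu^+=(1-a)\nu+a\mu^+.\tag{8}$$
Let $K=\min\{n,\max\{1,\lfloor\kappa a^{-d}\rfloor\}\}$. Split the rows into $k=\lceil n/K\rceil$ groups of size at most $K$. Put $\varepsilon=1$ if $k=1$, and $\varepsilon=(\kappa/k)^{1/d}$ otherwise. We have $Ka^d\le1$, and $k\le4na^d/\kappa$ when $k>1$. Hence
$$k\le\varepsilon^{-d},\qquad\varepsilon a\le n^{-1/d},\qquad\varepsilon\ge\tfrac12\min\{1,n^{-(1+2\gamma)/d}/\tau\}.\tag{9}$$

*Two priors.* Let $G$ have one row for each group, repeated within the group, with independent Bernoulli$(\varepsilon)$ entries. Let $E$ be an independent $n\times n$ matrix of independent Bernoulli$(a)$ entries. Where $G_{ij}=0$, set $Y^*_{ij}=0$ and use the law $\nu$. Where $G_{ij}=1$, follow this table.

| | $E_{ij}=0$ | $E_{ij}=1$ |
|---|---|---|
| Prior 0 | $Y^*_{ij}=0$, law $\nu$ | $Y^*_{ij}=1$, law $\mu^+$ |
| Prior 1 | $Y^*_{ij}=1$, law $\mu$ | $Y^*_{ij}=0$, law $\nu^+$ |

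By (8), the labels have the same joint law under both priors.

Note that $\varepsilon n\ge n^{3/8}$. With probability $1-o(1)$, every row of $G$ has $(1+o(1))\varepsilon n$ ones, and $\|Y^*\|_1$ is at most $0.4\varepsilon n^2$ under prior 0 and at least $0.6\varepsilon n^2$ under prior 1. An error below $\varepsilon/10$ would identify the prior. So, under one of the priors, $\operatorname{err}(\hat Y)\ge\varepsilon/10$ with probability at least $1/2-o(1)$. By (9), it remains to show that $Y^*$ lies in the stated class with probability $1-o(1)$.

*Covering numbers.* With probability $1-o(1)$, each row of the entrywise product $G\circ E$ has at most $2n^{1-1/d}$ ones. If $r\ge2\varepsilon$, one ball around zero covers the rows of $Y^*$. If $2n^{-1/d}\le r<2\varepsilon$, then $k\le(2/r)^d$ balls suffice, centered at zero or at the rows of $G$. If $r<2n^{-1/d}$, then $n\le(2/r)^d$ balls suffice. Thus $Y^*\in\mathcal Y(d,2)$, which proves (b).

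*Patterns.* For (c), let $s=\lceil(d+2)/\gamma\rceil$. We claim that any $d$ columns are all equal to one in fewer than $s$ of the $k$ rows defining $G$, and in fewer than $s$ rows of $E$ within any one group. The first claim is trivial if $k=1$, and the second if $K=1$. Otherwise $k\varepsilon^d\le\kappa$ and $Ka^d\le\kappa$, respectively. A union bound gives failure probability at most $2n^{d+1}\kappa^s=o(1)$.

Fix $m$ columns, and let $m_p$ be the number of them on which $G$ equals one in group $p$. By the first claim, $\sum_p\binom{m_p}d\le sm^d$. Groups with $m_p<d$ yield patterns with fewer than $d$ ones, at most $(m+1)^d$ in all.

In a group with $m_p\ge d$, a row's pattern is determined by $E$ on those $m_p$ columns. By the second claim, at most $s\binom{m_p}d$ rows of $E$ have $d$ or more ones there. The other rows yield at most $(m_p+1)^d\le C_d\binom{m_p}d$ patterns. Summing over groups gives at most $C_{d,\gamma}m^d$ patterns. ∎

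**The claim in Section 4.2.** With two distributions and the weight from Section 4.1, we have $J/2+W/\tau=Y^*+Z/\tau$. Let $\tilde Y$ be the best rank-$k$ approximation of this matrix. Replacing the rows of $Y^*$ by the centers of a cover gives a matrix $Y_k$ of rank at most $k$ with $\|Y_k-Y^*\|_F^2\le Ak^{-1/d}n^2$. By the choice of $\tilde Y$,
$$\|\tilde Y-Y^*\|_F^2\le\|Y_k-Y^*\|_F^2+2\tau^{-1}\sqrt{2k}\,\|Z\|\,\|\tilde Y-Y_k\|_F.$$
Since $\|Z\|=O(\sqrt n)$ with high probability, the error after rounding is $O(k^{-1/d}+k/(n\tau^2))$. For a suitable $k$, this vanishes whenever $n\tau^2\to\infty$.

## D. Proof of Theorem 4

Suppose first that $\lambda\le\sqrt n/4$. Take $Y^*=0$, with each label wrong with probability $1/4$. By the optimality conditions, a solution $\hat Y$ maximizes $\langle W-\lambda G,Y\rangle$ over the box, for some $G$ of spectral norm at most one. At most $\lambda^2\|G\|_F^2\le n^2/16$ entries have $|\lambda G_{ij}|\ge1$. At every other entry with $W_{ij}=1$, we have $\hat Y_{ij}=1$. The error is therefore at least $3/16-o(1)$ with probability $1-o(1)$.

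Now suppose that $\lambda>\sqrt n/4$. Let $k=\lceil C_1n^{d/(d+1)}\rceil$ and $q=k^{-1/d}$. Form $Y^*$ from a $k\times n$ matrix $B$ of independent Bernoulli$(q)$ entries, repeating each row at most $2n/k$ times. With probability $1-o(1)$, every row has $(1+o(1))qn$ ones. Then one ball covers the rows when $r\ge2q$, and $k\le(2/r)^d$ balls do so otherwise. Hence $Y^*\in\mathcal Y(d,2)$.

Since $qn\ge\log n$, we also have $\|B-\mathbb EB\|\le C\sqrt{qn}$ with probability $1-o(1)$ (Lei & Rinaldo, 2015, Theorem 5.2). Fix a matrix $B$ with both properties. For $C_1$ large enough,
$$\|Y^*-qJ\|\le C\sqrt{2n^2k^{-1-1/d}}<\lambda/2.$$
Use noise-free labels, so that $W=2Y^*-J$. Every nonzero feasible $Y$ satisfies
$$\langle W,Y\rangle\le2\langle Y^*-qJ,Y\rangle<\lambda\|Y\|_*.$$
Hence $\hat Y=0$, and the error is $(1+o(1))q\ge c_dn^{-1/(d+1)}$. ∎

## E. Proof of Theorem 5

Let $K=n^{1/3}$ and $\beta=3\delta$. The assumptions on $\theta$ make each of
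$$(nq^2)^{1/4}\delta^2,\qquad q\delta^2K,\qquad(\delta^2K)^{-1}\tag{10}$$
a negative power of $n$. The first uses $\theta>\frac18-\frac1{6d}$. The second needs $\theta>\frac16-\frac1{3d}$, which is weaker because $d<4$. The third uses $\theta<\frac1{3d}\le\frac16$. We call a quantity *negligible* if it is at most $\exp(-n^{c_1})$ for some constant $c_1>0$.

**A block law with three matching moments.** Under $\mathbb Q$, let $Y^*=0$ and let the entries of $W$ be independent signs with mean $-2\delta$. Put $\sigma^2=1-4\delta^2$ and $\chi_{ij}=(W_{ij}+2\delta)/\sigma$. The products $\chi_H=\prod_{(i,j)\in H}\chi_{ij}$ form an orthonormal basis under $\mathbb Q$.

Consider a block of $K$ signs, with normalized coordinates $\chi_1,\dots,\chi_K$. Let $B_x$ be the product law with mean $-2\delta+x$, so that $\int\chi_S\,dB_x=(x/\sigma)^{|S|}$. Put $g=\sigma^{-2}\sum_{i\ne i'}\chi_i\chi_{i'}$, and define the signed measure
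$$\Gamma=qB_\beta+qB_{-\beta}+(1-2q-q\beta^2g)B_0.$$
It has total mass one. The integral $\int\chi_Sg\,dB_0$ equals $2/\sigma^2$ if $|S|=2$ and zero otherwise. So, for $S\ne\emptyset$,
$$\int\chi_S\,d\Gamma=\begin{cases}2q(\beta/\sigma)^{|S|}&\text{if }|S|\ge4\text{ is even},\\0&\text{otherwise.}\end{cases}\tag{11}$$

Write $\Gamma=qB_\beta+(1-q)\Gamma_0$. We have $|g|\le C((\sum_i\chi_i)^2+K)$. By the second quantity in (10) and Hoeffding's inequality, $q\beta^2|g|\le1/2$ outside a set of negligible $B_0$-probability. Since $|g|=O(K^2)$, the negative part of $\Gamma_0$ has negligible mass. Let $\Gamma_0'$ be its normalized positive part. This is an exchangeable probability law at negligible distance from $\Gamma_0$.

**The planted instance.** Under $\mathbb P$, partition the rows uniformly at random into groups of size $K$. A *block* is one group in one column. Independently for each block:

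- With probability $q$, set $Y^*=1$ on the block and draw its labels from $B_\beta$. Their mean is $\delta$.
- Otherwise, set $Y^*=0$ and draw the labels from $B_\delta$. Their mean is $-\delta$.

In the second case, the adversary draws an independent sample from $\Gamma_0'$ and takes its number of $+1$ entries as a target. If the block has more $+1$ labels than the target, the adversary turns a uniformly random set of them into $-1$ to meet it. This change is monotone.

By the third quantity in (10), the average label is below $-3\delta/2$ under $\Gamma_0'$ and above $-3\delta/2$ under $B_\delta$, except with negligible probability. So the target is met except with negligible probability. An exchangeable law on signs is determined by the law of its count. Given the partition, the blocks are therefore independent, each with a law at negligible distance from $\Gamma$.

With probability $1-o(1)$, every row of $Y^*$ has $(1+o(1))qn$ ones. There are at most $n/K=q^{-d}$ distinct rows. As in Appendix D, $Y^*\in\mathcal Y(d,2)$. This proves the first assertion.

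**The low-degree bound.** Put $D=n^c$. By Cauchy–Schwarz, it suffices to show that
$$\sum_{1\le|H|\le D}(\mathbb E_{\mathbb P}\chi_H)^2=o(1).$$
Let $m(H)$ be the value of $\mathbb E_{\mathbb P}\chi_H$ when every block law is replaced by $\Gamma$. Since $|\chi_{ij}|\le2$, the replacement changes each moment by at most $D2^D$ times a negligible quantity. There are at most $n^{2D}$ sets $H$. For small $c$, it is therefore enough to bound $\sum_Hm(H)^2$.

Let $H$ have $h$ cells, lying in $h_1$ rows and $h_2$ columns. By (11), a partition contributes to $m(H)$ only if every block that meets $H$ contains at least four of its cells. In that case $h_2\le h/4$, the $h_1$ rows lie in at most $h_1/4$ groups, and the contribution is at most $(2q)^{h_2}(\beta/\sigma)^h$.

Reveal the groups of these rows one at a time. Each row falls in an already used group with conditional probability at most $2DK/n=2Dn^{-2/3}$. At least $3h_1/4$ rows must do so, which has probability at most
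$$2^{h_1}(2Dn^{-2/3})^{3h_1/4}\le(4D)^{h_1}n^{-h_1/2}.$$
Consequently,
$$m(H)^2\le(4D)^{2h_1}n^{-h_1}(2q)^{2h_2}(\beta/\sigma)^{2h}.$$

There are at most $n^{h_1+h_2}D^{2h}$ sets with these parameters. Using $h_1\le h$, $h_2\le h/4$ and $nq^2\ge1$, we obtain
$$\sum_{1\le|H|\le D}m(H)^2\le\sum_{h\ge4}h^2\Big(CD^4(nq^2)^{1/4}\delta^2\Big)^h.$$
By the first quantity in (10), this is $o(1)$ when $c$ is small enough. ∎
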